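# A classification of compression operators for the stability of distributed LMS tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compressed-communication distributed least mean squares (CC-DLMS) algorithm of Gan, Chen and Wang is mean-square stable under cooperative excitation when its compressor is unbiased. This paper determines which biases it tolerates. We consider scale-equivariant compressors, deterministic or random and possibly discontinuous, on any connected network with at least two sensors and two parameters. For a small compression weight $\zeta$, the excitation level needed to guarantee stability has one of three orders. It is zero if the mean of the compressor is a symmetric positive definite linear map. It is of exact order $\zeta$ if the mean is parallel to the input but has a direction-dependent gain. In every other case it stays bounded away from zero as $\zeta\to0$. Hence unbiasedness, up to a fixed preconditioner, is necessary as well as sufficient for a stability guarantee that is independent of the excitation level. The network is essential to this conclusion: some compressors are stable at every isolated sensor and diverge once two sensors cooperate.

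## 1 Introduction

Distributed least mean squares (LMS) algorithms let a sensor network track a drifting parameter using only local gradient steps and messages between neighbors. When the measurements come from a feedback loop, the regressors are neither independent nor stationary. Guo [1] introduced a conditional excitation condition for such signals, and Xie and Guo [2] used a cooperative form of it to analyze consensus LMS with exact messages. Compressed messages were treated by Carpentiero et al. [3] for independent data, and by Gan, Chen and Wang [4] under cooperative excitation. The range of stable step sizes obtained in [4] does not depend on the excitation level, which is valuable because that level is usually unknown. Both [3] and [4] assume an unbiased compressor.

Many inexpensive compressors are biased, and earlier work on them is mainly of two kinds. The first exhibits instability. Sethares et al. [5] showed that signed-regressor LMS can diverge on persistently exciting inputs, and Sethares [6] extended this to a large class of nonlinear data functions; see also [7]. In optimization, counterexamples are known for sign compression [8] and for greedy sparsification with several workers [9]. The second kind changes the algorithm by adding error feedback [8–12]. To our knowledge, neither gives a necessary and sufficient condition on the compressor of a networked adaptive filter.

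Single-filter counterexamples cannot give such a condition. Suppose that a compressor $Q$ satisfies $\mathbb EQ(x)=\phi(x)x$ with a scalar gain $\phi$. For one filter this is a harmless variation of the step size. In CC-DLMS, however, the innovation and the consensus correction are compressed together. A sensor's regressor therefore changes the gain with which the sensor follows its neighbors.

We ask which compressors retain the guarantee of [4], and how much excitation the others need. Let $\beta_c(\zeta)$ be the supremum of the excitation levels at which CC-DLMS can be mean-square unstable. For small $\zeta$ we prove the following classification.

| Type | Mean of the compressor | $\beta_c(\zeta)$ |
|---|---|---|
| I | $Px$, with $P$ symmetric positive definite | $0$ |
| II | $\phi(x)x$, with $\phi$ nonconstant | $\Theta(\zeta)$ |
| III | any other map | $\Theta(1)$ |

The main mechanism is a ratchet. The regressors create a small disagreement between sensors while removing only a second-order amount of error. Unequal consensus gains then convert that disagreement into a first-order increase of the common error. For type II, the disagreement is created by the zero-mean compression noise itself. The matching upper bound uses a smoothed version of the ordered weighted sums of Hendrickx and Tsitsiklis [13].

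Sections 2 and 3 describe the model and the algorithm. The results are stated in Section 4 and proved in Section 5. Section 6 works through an example, and Section 7 lists remaining questions.

## 2 Problem formulation

### 2.1 Basic notations

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $e_j$ for a coordinate vector, and $\mathbf 1$ for the all-ones vector in $\mathbb R^n$. A vector $q\in\mathbb R^{mn}$ has blocks $q_1,\dots,q_n\in\mathbb R^m$. For real $t$, put $t_+=\max(t,0)$.

The positive constants $c,C,\zeta_0$, and those implied by $O(\cdot)$, may change from line to line. Unless stated otherwise, they depend only on the compressor, the graph, and the fixed quantities $m,h,\mu,\nu$ introduced below.

### 2.2 Communication topology

There are $n\ge2$ sensors on a connected undirected graph with symmetric stochastic weight matrix $\mathcal A=[a_{ij}]$. Put $\mathcal L=I-\mathcal A$ and $\mathscr L=\mathcal L\otimes I_m$. Then $0\le\mathcal L\le2I$, $\ker\mathcal L=\mathbb R\mathbf 1$, and $\|\mathcal Lr\|_1\le2\|r\|_1$.

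### 2.3 Observation model

Sensor $i$ observes $x_{k,i}\in\mathbb R^m$, where $m\ge2$, and
$$
y_{k,i}=x_{k,i}^\top\xi_k+d_{k,i},\qquad \xi_{k+1}=\xi_k+\gamma\omega_{k+1},\qquad k\ge0 .
$$
Here $\xi_k$ is the unknown parameter and $d_{k,i}$ is noise. The initial parameter and the initial estimates are deterministic.

## 3 Compressed-communication distributed LMS with general compressors

### 3.1 Compression operators

A compressor assigns to $x\in\mathbb R^m$ a random vector $Q(x)\in\mathbb R^m$ whose law is a Borel function of $x$. Its mean is $B(x)=\mathbb EQ(x)$.

**Assumption 1.** There are constants $0<\alpha\le K$ such that:

(a) $Q(tx)$ and $tQ(x)$ have the same law for all $t\in\mathbb R$ and all $x$;

(b) $\mathbb E\|Q(x)\|^2\le K^2\|x\|^2$ and $x^\top B(x)\ge\alpha\|x\|^2$ for all $x$;

(c) $\mathbb P\{Q(x)\notin\mathbb Rx\}>0$ for at least one $x$.

**Remark 1.** Condition (a) makes the compressor independent of units and sign conventions. Condition (b) says that a positive multiple of $Q$ is a contractive compressor, the standard hypothesis for biased compression [9]. Condition (c) excludes only operators whose output always lies on the line through the input.

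We say that $Q$ has **type I** if $B(x)=Px$ for a symmetric positive definite $P$. It has **type II** if $B(x)=\phi(x)x$ for a scalar function $\phi$ that is nonconstant on $\mathbb R^m\setminus\{0\}$. Otherwise it has **type III**.

**Example 1 (type I).** The randomized quantizer and sparsifier of [4] have $P=I$. Keeping coordinate $j$ with probability $p_j\in(0,1)$, independently and without rescaling, gives $P=\operatorname{diag}(p_j)$.

**Example 2 (type II).** Draw $J=j$ with probability $|x_j|/\|x\|_1$ and send $Q(x)=\|x\|\operatorname{sgn}(x_J)e_J$. Then $\phi(x)=\|x\|/\|x\|_1$. Sending $\|x\|_1$ in place of $\|x\|$ would give type I.

**Example 3 (type III).** Greedy top-$s$ sparsification, with $1\le s<m$ and ties broken by index, has type III. So does the scaled sign $\|x\|_1\operatorname{sgn}(x)/m$. By (c), every deterministic nonlinear compressor satisfying Assumption 1 has type III.

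### 3.2 The algorithm

Fix $\mu,\nu\in(0,1)$ with $\mu(1+2\nu)\le1$. Starting from $q_{0,i}=0$, the algorithm of [4] computes
$$
q_{k+1,i}=q_{k,i}+\zeta Q(\hat\xi_{k,i}-q_{k,i}),\tag{1}
$$
$$
\hat\xi_{k+1,i}=q_{k+1,i}+\mu\Big[\frac{x_{k,i}(y_{k,i}-x_{k,i}^\top q_{k+1,i})}{1+\|x_{k,i}\|^2}-\nu\sum_ja_{ij}(q_{k+1,i}-q_{k+1,j})\Big].\tag{2}
$$
Only the compressed difference in (1) is transmitted. Let
$$
\mathscr F_k=\sigma\{x_{j,i},q_{j+1,i},d_{j-1,i},\omega_j:\ j\le k,\ 1\le i\le n\}.
$$
Given $\mathscr F_k$, the noises $d_{k,i}$ and $\omega_{k+1}$, the $n$ calls of $Q$ that produce $q_{k+2,i}$ are independent, with laws determined by their inputs.

### 3.3 Recursive tracking error

Let $\tilde q_k$, $\widetilde\Xi_k$ and $D_k$ stack $q_{k+1,i}-\xi_k$, $\hat\xi_{k,i}-\xi_k$ and $d_{k,i}$, respectively. Put $\Omega_k=\mathbf 1\otimes\omega_k$, $\eta=\zeta\mu$, and
$$
F_{k,i}=\frac{x_{k,i}x_{k,i}^\top}{1+\|x_{k,i}\|^2},\qquad
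G_k=\operatorname{diag}(F_{k,i})+\nu\mathscr L,\qquad
L_k=\operatorname{diag}\Big(\frac{x_{k,i}}{1+\|x_{k,i}\|^2}\Big).
$$
Write $\mathcal Q$ and $\mathcal B$ for the blockwise actions of $Q$ and $B$, and let $g_k=G_k\tilde q_k-L_kD_k$. By Assumption 1(a),
$$
\tilde q_{k+1}=\tilde q_k-\eta\mathcal Q(g_k)-\gamma\Omega_{k+1},\qquad
\widetilde\Xi_{k+1}=\tilde q_k-\mu g_k-\gamma\Omega_{k+1}.\tag{3}
$$
We call the $i$th block of $g_k$ the *input* of sensor $i$.

## 4 Stability classification

The data assumptions are taken from [4]. Fix an integer $h\ge1$.

**Assumption 2 (cooperative excitation at level $\beta\in(0,1)$).** For every $k\ge0$,
$$
\mathbb E\Big[\frac1{n(h+1)}\sum_{i=1}^n\sum_{j=k+1}^{k+h}F_{j,i}\,\Big|\,\mathscr F_k\Big]\ge\beta I_m\quad\text{a.s.}
$$

**Assumption 3.** For every $k\ge0$, $\mathbb E[D_k|\mathscr F_k]=0$, $\mathbb E[\Omega_{k+1}|\mathscr F_k]=0$, $\mathbb E\|D_k\|^2\le c_d<\infty$ and $\mathbb E\|\Omega_{k+1}\|^2\le c_\omega<\infty$.

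The *critical excitation level* $\beta_c(\zeta)$ is the supremum of those $\beta$ for which some initial values and some data satisfying Assumptions 2 and 3 give $\sup_k\mathbb E\|\widetilde\Xi_k\|^2=\infty$. It is zero if there is no such $\beta$.

Put $\mathcal E_k=\mathbb E[\tilde q_k^\top G_k\tilde q_k]$. We use excitation through the following form of an argument in [2,4].

**Lemma 1.** Under Assumption 2, every adapted square-integrable sequence $\tilde q_k$ satisfies
$$
\beta\,\mathbb E\|\tilde q_k\|^2\le C\sum_{j=k}^{k+h}\big(\mathcal E_j+\mathbb E\|\tilde q_{j+1}-\tilde q_j\|^2\big).
$$

*Proof.* Let $\bar F=\mathbb E[\sum_{j=k+1}^{k+h}\operatorname{diag}(F_{j,i})|\mathscr F_k]\le hI$. Decompose any $q$ orthogonally as $q'+q''$ with $q'\in\ker\mathscr L$. Then
$$
\beta\|q'\|^2\le q'^\top\bar Fq'\le2q^\top\bar Fq+2h\|q''\|^2,\qquad \|q''\|^2\le Cq^\top\mathscr Lq .
$$
Hence $\beta\mathbb E\|\tilde q_k\|^2\le C\sum_{j=k+1}^{k+h}\mathbb E[\tilde q_k^\top G_j\tilde q_k]$. Since $0\le G_j\le3I$, each summand is at most $2\mathcal E_j+6\mathbb E\|\tilde q_j-\tilde q_k\|^2$. Write $\tilde q_j-\tilde q_k$ as a sum of at most $h$ increments. ∎

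Assumption 1 is in force in all the results below.

**Theorem 1 (stability).** There are $\zeta_0,C>0$ such that, under Assumptions 2 and 3 and for $0<\zeta\le\zeta_0$:

(i) If $Q$ has type I, then
$$\limsup_k\mathbb E\|\tilde q_k\|^2\le C\beta^{-1}\big(\zeta c_d+\gamma^2c_\omega/\zeta\big).$$

(ii) If $Q$ has type II and $\beta\ge C\zeta$, then
$$\limsup_k\mathbb E\|\tilde q_k\|^2\le C\beta^{-1}\big(c_d+\gamma^2c_\omega/\zeta^2\big).$$

In both cases $\widetilde\Xi_k$ is mean-square bounded.

Part (i) is the argument of [4] in a weighted norm. Part (ii) requires a different Lyapunov function.

**Theorem 2 (divergence).** Let $Q$ have type II or III. There are $\zeta_0,c>0$ with the following property. For every $0<\zeta\le\zeta_0$ there are a constant parameter and regressors with $\|x_{k,i}\|\le1$ such that, with zero noise and zero initial estimates, for all $k\ge1$ and all $i$:

(i) for type III, $\ \mathbb E[F_{k,i}|\mathscr F_{k-1}]\ge cI$ and $\mathbb E\|\widetilde\Xi_k\|^2\ge c\,e^{c\zeta k}$;

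(ii) for type II, $\ \mathbb E[F_{k,i}|\mathscr F_{k-1}]\ge c\zeta I$ and $\mathbb E\|\widetilde\Xi_k\|^2\ge c\,e^{c\zeta^2k}$.

These regressors satisfy Assumption 2 with $\beta=c/2$ and $\beta=c\zeta/2$, respectively. The two theorems therefore give the main result.

**Theorem 3 (classification).** There are $\zeta_0,c,C>0$ such that, for $0<\zeta\le\zeta_0$,
$$
\beta_c(\zeta)=0\ \ \text{(type I)},\qquad c\zeta\le\beta_c(\zeta)\le C\zeta\ \ \text{(type II)},\qquad \beta_c(\zeta)\ge c\ \ \text{(type III)}.
$$
In particular, for any such $\zeta$, the tracking error is mean-square bounded for all admissible data at all excitation levels if and only if $\mathbb EQ(x)=Px$ with $P$ symmetric positive definite.

**Remark 2.** The regressors in Theorem 2 depend on the current auxiliary states of the network and on independent coin tosses. The stability theorem of [4] covers feedback regressors of this kind. For deterministic $Q$ the states are functions of the coin tosses, so the regressors can be generated in advance.

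The next proposition separates the causes of the divergence. Part (b) applies the standard error-feedback idea [10,11].

**Proposition 1.** Let Assumption 3 hold.

(a) Suppose that $n=1$ and $B(x)=\phi(x)Px$, with $\phi$ scalar and $P$ symmetric positive definite. For $\zeta\le\zeta_0$, the tracking error is mean-square bounded at every excitation level.

(b) Replace the first term $q_{k+1,i}$ on the right of (2) by $\hat\xi_{k,i}$, and fix $0<\zeta\le\alpha/K^2$. For any type of $Q$ there is $\mu_0>0$ such that, for $\mu\le\mu_0$, the tracking error is mean-square bounded at every excitation level.

**Remark 3.** In Theorem 2 every sensor is excited individually. For type II, part (a) shows that the sensors would be stable under this excitation if the links were removed. The divergence is thus caused by cooperation.

## 5 Proofs of the main results

In one-step computations, $q$ denotes a value of $\tilde q_k$, $g_i$ the input of sensor $i$, and $q^+$ the next value $\tilde q_{k+1}$.

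### 5.1 Proof of Theorem 1

Put $\Upsilon=\eta^2c_d+\gamma^2c_\omega$. All iterates are square integrable by induction, and $\mathbb E\|g_k\|^2\le6\mathcal E_k+c_d$. Thus (3) and Lemma 1 give
$$
\mathbb E\|\tilde q_{k+1}-\tilde q_k\|^2\le C(\eta^2\mathcal E_k+\Upsilon),\qquad
\beta\,\mathbb E\|\tilde q_k\|^2\le C\sum_{j=k}^{k+h}\mathcal E_j+C\Upsilon.\tag{4}
$$

**Type I.** Let $V(q)=\sum_iq_i^\top P^{-1}q_i$ and $V_k=\mathbb EV(\tilde q_k)$. Since $\nabla V(q)^\top\mathcal B(g)=2q^\top g$, Assumption 3 and (4) yield $V_{k+1}\le V_k-\eta\mathcal E_k+C\Upsilon$ for small $\eta$. Summing over $h+1$ steps and using (4) again gives
$$
V_{k+h+1}\le(1-c\eta\beta)V_k+C\Upsilon,
$$
which proves (i).

**Type II.** Here $\alpha\le\phi\le K$, where we set $\phi(0)=\alpha$. Put $\Lambda=2K/\alpha$. For permutations $\sigma$ of $\{1,\dots,n\}$ and a real $N\ge2$, define
$$
M_\sigma(q)=\sum_i\Lambda^{\sigma(i)}\|q_i\|^2,\qquad V(q)=\Big(\sum_\sigma M_\sigma(q)^N\Big)^{1/N},\qquad t_\sigma=\frac{M_\sigma}{V}\le1 .
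$$
Uniformly in $N$, we have $\|q\|^2\le V(q)\le C\|q\|^2$. For $q\neq0$,
$$
\nabla V=\sum_\sigma t_\sigma^{N-1}\nabla M_\sigma,\qquad 1\le\sum_\sigma t_\sigma^{N-1}\le n!,
$$
$$
\nabla^2V=\sum_\sigma t_\sigma^{N-1}\nabla^2M_\sigma+\frac{N-1}{V}\Big(\sum_\sigma t_\sigma^{N-2}\nabla M_\sigma\nabla M_\sigma^\top-\nabla V\nabla V^\top\Big)\le CN\,I .
$$
As $V$ is $C^1$ on the whole space,
$$
V(q+u)\le V(q)+\nabla V(q)^\top u+CN\|u\|^2.\tag{5}
$$

Suppress the time index. Young's inequality and the identity $2q_i^\top(q_i-q_j)=\|q_i-q_j\|^2+\|q_i\|^2-\|q_j\|^2$ give
$$
2q_i^\top g_i\ge q_i^\top F_iq_i-d_i^2+\nu\sum_ja_{ij}\big(\|q_i-q_j\|^2+\|q_i\|^2-\|q_j\|^2\big).\tag{6}
$$
Multiply by $\vartheta_i=\Lambda^{\sigma(i)}\phi(g_i)\in[\alpha,K\Lambda^n]$ and sum over $i$:
$$
\nabla M_\sigma^\top\mathcal B(g)\ge\alpha q^\top Gq-C\|D\|^2+\nu\sum_{i<j}a_{ij}(\vartheta_i-\vartheta_j)(\|q_i\|^2-\|q_j\|^2).
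$$

If $\sigma(i)>\sigma(j)$, then $\vartheta_i>\vartheta_j$ by the choice of $\Lambda$. The term for this pair can therefore be negative only if $\|q_i\|<\|q_j\|$. In that case, exchanging $\sigma(i)$ and $\sigma(j)$ increases $M_\sigma$ by at least $\|q_j\|^2-\|q_i\|^2$, so this difference is at most $V-M_\sigma$. Hence the last sum is at least $-CV(1-t_\sigma)$. Since $t^{N-1}(1-t)\le1/N$ on $[0,1]$,
$$
\nabla V^\top\mathcal B(g)\ge\alpha q^\top Gq-C\|D\|^2-CV/N.\tag{7}
$$

Take $N=c_0/\eta$, with $c_0$ a small constant. The term in (5) that is linear in $\Omega_{k+1}$ has mean zero. So (4), (5) and (7) give, for $V_k=\mathbb EV(\tilde q_k)$,
$$
V_{k+1}\le(1+C\eta^2)V_k-\tfrac12\alpha\eta\,\mathcal E_k+C\Upsilon/\eta .
$$
Iterating over $h+1$ steps and applying (4), we obtain
$$
V_{k+h+1}\le(1+C\eta^2-c\eta\beta)V_k+C\Upsilon/\eta .
$$
If $\beta$ exceeds a sufficiently large multiple of $\eta$, the coefficient is at most $1-c\eta\beta/2$. This proves (ii). In both cases (3) transfers boundedness to $\widetilde\Xi_k$. ∎

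### 5.2 Proof of Theorem 2(i)

We begin with three observations used in both parts of Theorem 2.

*Reduction to $\tilde q_k$.* Take $D_k=0$, $\gamma=0$, $\hat\xi_{0,i}=0$ and $\xi_0=-z$. Then $\tilde q_0=\mathbf 1\otimes z$, and we are free to choose $z$. If $\|x_{k,i}\|\le1$, then $\mu G_k\le(1-\mu/2)I$, so $\|\widetilde\Xi_{k+1}\|\ge\frac\mu2\|\tilde q_k\|$. It suffices to make $\mathbb E\|\tilde q_k\|^2$ grow.

*Prescribing inputs.* Call $g\in\mathbb R^m$ *available* to sensor $i$ at $q$ if
$$
u=g-\nu(\mathscr Lq)_i\quad\text{satisfies}\quad 2\|u\|^2<q_i^\top u.\tag{8}
$$
The regressor $x=u/(q_i^\top u-\|u\|^2)^{1/2}$ then satisfies $\|x\|\le1$ and $xx^\top q_i/(1+\|x\|^2)=u$. It produces exactly the input $g$, so no continuity of $Q$ is needed. At the state $tq$, the same regressor produces $tg$.

*Excitation.* At each time, independently with probability $p$, we make a *probing step*. In it all sensors use $x=(b/(1-b))^{1/2}e_J$, where $0<b\le1/2$ and $J$ is uniform on $\{1,\dots,m\}$. Whatever is done at the other steps,
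$$
\mathbb E[F_{k,i}|\mathscr F_{k-1}]\ge(pb/m)I.\tag{9}
$$
Regressors that are not specified below are zero.

The next lemma reduces part (i) to finding an expanding reference path. Its feedback rule is a form of extremal aiming [14].

**Lemma 2.** Let $f:\mathbb R\to\mathbb R^{mn}\setminus\{0\}$ be periodic, with Lipschitz derivative and $f(0)\in\ker\mathscr L$. Let $\lambda>0$ and $v=f'+\lambda f$. Suppose that for every $t$, $i$ and unit vector $e\in\mathbb R^m$, some $g$ available to sensor $i$ at $f(t)$ satisfies $e^\top(B(g)+v_i(t))>0$. Then the conclusion of Theorem 2(i) holds.

*Proof.* For fixed $g$, both strict inequalities are open conditions on $(t,e)$ and the state. By compactness there are a finite set $\Gamma$ and $\kappa,\delta>0$, with $\delta\le\frac12\min\|f\|$, such that for each $(t,i,e)$ some $g\in\Gamma$ is available throughout the $\delta$-ball about $f(t)$ and satisfies $e^\top(B(g)+v_i(t))\ge\kappa$.

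Let $t=k\eta$ and $\varepsilon_k=e^{-\lambda t}\tilde q_k-f(t)$, with $\varepsilon_0=0$. Take $b=1/2$. Suppose $\|\varepsilon_k\|<\delta$. At a non-probing step, give sensor $i$ the input $e^{\lambda t}g$, where $g\in\Gamma$ corresponds to the direction $e$ of $\varepsilon_{k,i}$. Any direction may be used if this block is zero. In either kind of step $\bar g=e^{-\lambda t}g_k$ is bounded, and
$$
\varepsilon_{k+1}=e^{-\lambda\eta}\big[\varepsilon_k-\eta(\mathcal Q(\bar g)+v(t))+O(\eta^2)\big].
$$
Consequently
$$
\mathbb E[\|\varepsilon_{k+1}\|^2|\varepsilon_k]\le\|\varepsilon_k\|^2-2\eta\big((1-p)\kappa-Cp\big)\|\varepsilon_k\|+C\eta^2 .
$$
Fix $p>0$, independent of $\eta$, so that $(1-p)\kappa-Cp\ge\kappa/2$.

For small $\eta$, the negative term dominates $C\eta^2$ when $\|\varepsilon_k\|\ge\delta/2$. Otherwise $\delta^2-\|\varepsilon_k\|^2\ge3\delta^2/4$. In both cases $Y_k=(\delta^2-\|\varepsilon_k\|^2)_+$ satisfies
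$$
\mathbb E[Y_{k+1}|\varepsilon_k]\ge(1-C\eta^2)Y_k ,
$$
and this is trivial when $Y_k=0$. Thus $\mathbb P\{\|\varepsilon_k\|<\delta\}\ge(1-C\eta^2)^k$, and for small $\eta$
$$
\mathbb E\|\tilde q_k\|^2\ge\delta^2e^{2\lambda\eta k}(1-C\eta^2)^k\ge\delta^2e^{\lambda\eta k}.
$$
The excitation bound is (9). ∎

We now construct $f$ for every compressor of type III.

**Case A: $B(x)=Mx$ is linear.** Then $M$ is not symmetric. By Assumption 1(b), $M^{-1}=S+T$ with $S$ symmetric positive definite and $T\ne0$ skew-symmetric. Choose $S$-orthonormal vectors $u_1,u_2$ with $u_1^\top Tu_2=-2\kappa<0$, and put
$$
u(t)=u_1\cos t+u_2\sin t,\qquad g^*(t)=-M^{-1}\big(u'(t)+\kappa u(t)\big).
$$
Since $u^\top Su=1$, $u^\top Su'=0$ and $u^\top Tu'=-2\kappa$, we have $u^\top g^*=\kappa$.

Take $f(t)=\mathbf 1\otimes u(\epsilon t)$ and $\lambda=\epsilon\kappa$. For small $\epsilon>0$, the input $\epsilon g^*(\epsilon t)$ is available at $f(t)$ for all $t$, and $B$ maps it to $-v_i(t)$. Adding a small positive multiple of $e$ verifies the hypothesis of Lemma 2, because $e^\top Me>0$.

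**Case B: $B$ is not linear.** For a unit vector $z$, let $H_z=\{g:z^\top g=1\}$.

*Step 1. For almost every $z$ there is $\ell\in H_z$ such that*
$$
\sup_{g\in H_z}e^\top B(g)=\infty\quad\text{for every }e\notin\mathbb R\ell.\tag{10}
$$

A measurable map is approximately continuous at almost every point [15, §1.7]. That is, it is continuous there along a set of density one. Let $\mathcal C$ be the set of such nonzero points of $B$. It is invariant under nonzero scalings. If $z$ is uniform on the unit sphere and $g$ is uniform on the unit sphere of $z^\perp$, then $g$ is uniform on the unit sphere. By Fubini's theorem, $\mathcal C\cap z^\perp$ is therefore dense in $z^\perp$ for almost every $z$. Fix such a $z$.

Suppose that $e^\top B$ is bounded above on $H_z$. Then $e^\top B(g)\le C_e\,z^\top g$ on the half-space $z^\top g>0$. This half-space has density $1/2$ at each $g_0\in\mathcal C\cap z^\perp$, so $e^\top B(g_0)\le0$. Applying this also to $-g_0$ shows that $e$ lies in the subspace
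$$
\mathcal N=\{e:\ e^\top B(g_0)=0\text{ for all }g_0\in\mathcal C\cap z^\perp\}.
$$
If $0\ne e\in z^\perp$ and $g_0\in\mathcal C\cap z^\perp$ is close to $e$, then
$$
e^\top B(g_0)\ge\alpha\|g_0\|^2-K\|g_0\|\|e-g_0\|>0.
$$
Thus $\mathcal N\cap z^\perp=\{0\}$. Hence $\mathcal N\subset\mathbb R\ell$ for some $\ell\in H_z$, which proves (10).

*Step 2. Choice of $z$.* Since $Q$ has type III, there is $g^\circ$ with $B(g^\circ)\notin\mathbb Rg^\circ$. The unit vectors with
$$
z^\top g^\circ>0>z^\top B(g^\circ)\tag{11}
$$
form a nonempty open subset of the sphere. Let $Z$ be the full-measure part of this set given by Step 1. We claim that for some $z\in Z$ the function $\ell^\top B$ is nonconstant on $H_z$.

Suppose not. For each $z\in Z$ the constant value is $\ell^\top B(\ell)>0$. Rescaling $\ell$ gives a vector $\ell_z$ with
$$
\ell_z^\top B(g)=z^\top g\qquad\text{whenever }z^\top g\ne0.\tag{12}
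$$
Apply (12) to a basis $z_1,\dots,z_m$ taken from $Z$. As $g$ ranges outside the hyperplanes $z_j^\perp$, the vectors $(z_j^\top g)_j$ span $\mathbb R^m$. So the $\ell_{z_j}$ also form a basis, and $B(g)=Mg$ outside these hyperplanes for an invertible $M$. Then (12) forces $\ell_z=M^{-\top}z$ for every $z\in Z$. For an arbitrary $g\neq0$ we get $z^\top(M^{-1}B(g)-g)=0$ for almost every $z\in Z$, so $B(g)=Mg$. This contradicts nonlinearity and proves the claim.

Fix such $z$ and $\ell$. Choose $g_\pm\in H_z$ so that the numbers $\phi_\pm=\ell^\top B(g_\pm)$ satisfy $\phi_-<\phi_+$.

*Step 3. A first-order path.* We construct
$$
w(t)=\lambda t\,\mathbf 1\otimes z+\tilde w(t),\qquad \lambda>0,
$$
where $\tilde w$ is periodic, has Lipschitz derivative, and vanishes at $0$. We require that for all $t,i$ and unit $e$ there be a $g$ with
$$
z^\top g>s_i(t):=\nu z^\top(\mathscr L\tilde w(t))_i,\qquad e^\top(B(g)+w_i'(t))>0.\tag{13}
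$$
If $e\ne-\ell/\|\ell\|$, then $e^\top B$ is positive at some point of $H_z$, either by (10) or because $\ell^\top B(\ell)>0$. A large multiple of that point satisfies (13) for any $w$. Only $e=-\ell/\|\ell\|$ remains.

If $\ell=z$, take $\tilde w=0$ and $\lambda=1$. By (11), a large multiple of $g^\circ$ works.

If $\ell\ne z$, the two vectors are linearly independent. Choose $u$ with $\ell^\top u=0$ and $z^\top u=1$. Since the range of $\mathcal L$ is $\mathbf 1^\perp$, we can choose $r\in\mathbb R^n$ such that $s^\circ=\nu\mathcal Lr$ has no zero entry. Put $\psi(s)=\min(\phi_-s,\phi_+s)$. The average of $-\psi(s_i^\circ\sin t)$ over a period is
$$
\lambda_i=(\phi_+-\phi_-)|s_i^\circ|/\pi>0 .
$$
Define $\lambda=\frac12\min_i\lambda_i$ and the periodic functions
$$
\tau_i(t)=-\int_0^t\big[\psi(s_i^\circ\sin t')+\lambda_i\big]dt',\qquad
\tilde w_i(t)=\tau_i(t)(z-u)+(r_i\sin t)\,u .
$$
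Then $z^\top\tilde w_i=r_i\sin t$ and $\ell^\top\tilde w_i=\tau_i$. Hence $s_i(t)=s_i^\circ\sin t$ and
$$
\ell^\top w_i'(t)=\lambda-\lambda_i-\psi(s_i(t))<-\psi(s_i(t)).
$$
Take $g=(s_i(t)+\delta)g_\pm$, with the sign that attains the minimum in $\psi(s_i(t))$. Then $\ell^\top B(g)=\psi(s_i(t))+\delta\phi_\pm$, so (13) holds for small $\delta>0$.

*Step 4. The reference path.* By compactness, finitely many vectors $g$ suffice in (13), with uniform margins. Put $f=\mathbf 1\otimes z+\epsilon\tilde w$ and use the rate $\epsilon\lambda$ in Lemma 2. Then $v=\epsilon w'+O(\epsilon^2)$. For the input $\epsilon g$, the right side of the inequality in (8) exceeds the left side by $\epsilon(z^\top g-s_i(t))+O(\epsilon^2)$. Lemma 2 therefore applies for small $\epsilon$. ∎

### 5.3 Proof of Theorem 2(ii)

We construct a function of Chetaev type, whose expectation grows wherever the function is positive.

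*Step 1. Constants and coordinates.* Choose nonzero $g_\pm$ with $\phi_-=\phi(g_-)<\phi_+=\phi(g_+)$, and set
$$
\Delta=\phi_+-\phi_-,\qquad p_1=\frac{\Delta}{8K},\qquad p=\frac{p_1\alpha}{4K},\qquad\theta=\frac{\Delta}{16nK}.
$$
By Assumption 1(c), there are $g_0\ne0$ and a unit vector $z_0\perp g_0$ with $\mathbb E|z_0^\top Q(g_0)|>0$. Also $\mathcal Le_1\ne0$. We can therefore fix a unit vector $z$ near $z_0$ with $z^\top g_0>0$, $z^\top g_\pm\ne0$, and
$$
\chi:=\theta\nu\|\mathcal Le_1\|_1\,\mathbb E|z^\top Q(g_0)|-Kz^\top g_0>0.\tag{14}
$$
Rescale $g_\pm$ so that $z^\top g_\pm=1$. This does not change $\phi_\pm$.

Write $q_i=r_iz+v_i$ with $v_i\perp z$, and define
$$
s=\nu\mathcal Lr,\qquad\varrho^2=\|s\|^2+\|v\|^2,
$$
$$
S(q)=\frac1n\sum_ir_i+\theta\|s\|_1,\qquad W(q)=\nu r^\top\mathcal Lr+\delta\|v\|^2,\qquad V=(S_+)^2-AW .
$$
We will choose $\delta$ small and then $A$ large. After that we fix a threshold $\kappa$ and a probing strength $b=b_0\eta$. The constants $\delta,A,\kappa,b_0$ do not depend on $\eta$.

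Our aim is to choose the regressors so that
$$
\mathbb EV(q^+)\ge(1+c\eta^2)V(q)\qquad\text{whenever }V(q)>0.\tag{15}
$$
By homogeneity we may assume $S(q)=1$. Then $W<1/A$. Moreover $W$ is comparable to $\varrho^2$, and connectivity gives $\|q-\mathbf 1\otimes z\|\le C\varrho$. Taking $A$ large thus makes $\varrho$ as small as required and ensures $r_i\ge1/2$.

*Step 2. The region $\|s\|_1+\varrho^2\ge\kappa\eta$.* Put $\varsigma=C_1\varrho^2$, with $C_1$ fixed below. One common random choice selects among three steps.

- With probability $1-p-p_1$, make a *ratchet step*: $g_i=(s_i+\varsigma)g_-$ if $s_i\ge0$, and $g_i=(s_i+\varsigma)g_+$ if $s_i<0$.
- With probability $p_1$, make a *centering step*: $g_i=(s_i+\varsigma)z+v_i$.
- With probability $p$, make a probing step, for which $g_i=s_iz+\nu(\mathscr Lv)_i+O(b)$.

The first two inputs are available. Indeed, $u_i=g_i-\nu(\mathscr Lq)_i$ has $z^\top u_i=\varsigma$. When $\varsigma\le\varrho$ it also has $\|u_i\|\le C_0\varrho$, with $C_0$ independent of $C_1$. Taking $C_1=2C_0+4C_0^2+1$ and $\varrho\le1/C_1$ gives
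$$
q_i^\top u_i\ge\varsigma/2-C_0\varrho^2>2\|u_i\|^2 .
$$

Averaging over the three steps,
$$
\bar g_i:=\mathbb E[z^\top B(g_i)]=\phi_is_i+O(\varrho^2+b),\qquad\phi_i\in[\alpha,K].
$$
Here $\phi_i$ is within $(p+p_1)K\le\Delta/4$ of $\phi_-$ when $s_i\ge0$, and of $\phi_+$ when $s_i<0$. Since $\sum_is_i=0$, it follows that $-\sum_i\phi_is_i\ge\Delta\|s\|_1/4$. By convexity of $S$ and the choice of $\theta$,
$$
\mathbb ES(q^+)-1\ge-\frac\eta n\sum_i\bar g_i-2\theta\eta\|\bar g\|_1\ge\eta\Big[\frac{\Delta}{8n}\|s\|_1-C(\varrho^2+b)\Big].\tag{16}
$$

Next consider $W$. The part of the expected change of $\nu r^\top\mathcal Lr$ that is linear in the increment equals
$$
-2\eta s^\top\bar g\le\eta\big[-2\alpha\|s\|^2+C\|s\|(\varrho^2+b)\big].
$$
For $\|v\|^2$, the corresponding contributions of the centering, probing and ratchet steps are at most
$$
-2\eta p_1\alpha\|v\|^2,\qquad \eta\big(4pK\|v\|^2+Cb\|v\|\big),\qquad C\eta\|v\|(\|s\|+\varrho^2),
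$$
respectively. The terms quadratic in the increment are $O(\eta^2(\varrho^2+b^2))$. Since $4pK=p_1\alpha$, a sufficiently small $\delta$ lets the negative squares absorb the term $C\delta\|v\|\|s\|$. For small $\varrho$ and $\eta$ we obtain
$$
\mathbb EW(q^+)-W(q)\le\eta(-c\varrho^2+Cb).\tag{17}
$$

The constants in (16) and (17) do not depend on $A$, $\kappa$ or $b$. Use $(t_+)^2\ge1+2(t-1)$ and fix $A$ large enough. Then, for some constants $c_2,C_2>0$,
$$
\mathbb EV(q^+)-V(q)\ge\eta\big[c_2(\|s\|_1+\varrho^2)-C_2b\big].\tag{18}
$$
Now fix $\epsilon>0$ with $2\epsilon\|g_0\|^2<z^\top g_0$, and set
$$
\kappa=\frac{\epsilon\chi}{4\theta},\qquad b=\frac{c_2\kappa}{2C_2}\,\eta .
$$
In the present region, the right side of (18) is at least $c_2\kappa\eta^2/2$.

*Step 3. The region $\|s\|_1+\varrho^2<\kappa\eta$.* Here $q=\mathbf 1\otimes z+O(\sqrt\eta)$, and we use compression noise to create disagreement. The input $\epsilon g_0$ is available to sensor 1 at $\mathbf 1\otimes z$, hence also at $q$ for small $\eta$. At a non-probing step, give sensor 1 this input and give the other sensors zero regressors. Their inputs are $O(\sqrt\eta)$. The new value of $s$ is
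$$
s-\eta\epsilon\,\big(z^\top Q(g_0)\big)\,\nu\mathcal Le_1,
$$
up to a term whose expected norm is $O(\eta^{3/2})$. The expected value of $\frac1n\sum_ir_i$ decreases by at most $\eta\epsilon Kz^\top g_0+O(\eta^{3/2})$. By (14), the expected change of $S$ in this step is at least
$$
\eta\epsilon\chi-2\theta\|s\|_1-O(\eta^{3/2})\ge\tfrac12\eta\epsilon\chi-O(\eta^{3/2}).
$$

A probing step changes $S$ by $O(\eta^{3/2})$ in mean. In either step $W(q)=O(\eta)$ and $\mathbb E\|q^+-q\|^2=O(\eta^2)$, so $W$ changes by $O(\eta^{3/2})$ in mean. Thus $\mathbb EV(q^+)-V(q)\ge c\eta$ for small $\eta$.

*Step 4. Conclusion.* Since $V(q)\le S(q)^2=1$, Steps 2 and 3 prove (15). Starting from $V(\mathbf 1\otimes z)=1$, induction gives
$$
C\,\mathbb E\|\tilde q_k\|^2\ge\mathbb E\big[V(\tilde q_k)_+\big]\ge(1+c\eta^2)^k .
$$
Finally, (9) gives $\mathbb E[F_{k,i}|\mathscr F_{k-1}]\ge c\eta I$. ∎

### 5.4 Proof of Proposition 1

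(a) By Assumption 1(b), $\phi$ lies between two positive constants. For $V(q)=q^\top P^{-1}q$, inequality (6) gives
$$
\nabla V^\top B(g)=2\phi(g)q^\top g\ge cq^\top Fq-Cd^2 .
$$
Hence $V_{k+1}\le V_k-c\eta\mathcal E_k+C(\eta c_d+\gamma^2c_\omega)$ for small $\eta$. Lemma 1 also holds for $n=1$, and we conclude as for type I.

(b) In this part, constants may depend on $\zeta$ but not on $\mu$. Put $\varepsilon_k=\widetilde\Xi_k-\tilde q_k$, $u_k=\varepsilon_k-\mu g_k$ and $\Upsilon'=\mu^2c_d+\gamma^2c_\omega$. The modified algorithm satisfies
$$
\widetilde\Xi_{k+1}=\widetilde\Xi_k-\mu g_k-\gamma\Omega_{k+1},\qquad\varepsilon_{k+1}=u_k-\zeta\mathcal Q(u_k).
$$
We have $\mathbb E\|x-\zeta Q(x)\|^2\le(1-\zeta\alpha)\|x\|^2$ and $2|\varepsilon^\top Gq|\le q^\top Gq+3\|\varepsilon\|^2$. Therefore
$$
\begin{aligned}
\mathbb E\|\widetilde\Xi_{k+1}\|^2&\le\mathbb E\|\widetilde\Xi_k\|^2-\mu\mathcal E_k+3\mu\,\mathbb E\|\varepsilon_k\|^2+C(\mu^2\mathcal E_k+\Upsilon'),\\
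\mathbb E\|\varepsilon_{k+1}\|^2&\le(1-\zeta\alpha/2)\,\mathbb E\|\varepsilon_k\|^2+C(\mu^2\mathcal E_k+\Upsilon').
\end{aligned}
$$
Let $U_k=\mathbb E\|\widetilde\Xi_k\|^2+\mathbb E\|\varepsilon_k\|^2$ and $\mathcal E_k'=\mathcal E_k+\mathbb E\|\varepsilon_k\|^2$. For small $\mu$,
$$
U_{k+1}\le U_k-\tfrac12\mu\mathcal E_k'+C\Upsilon'.
$$
Since $\tilde q_{k+1}-\tilde q_k=\zeta\mathcal Q(u_k)-\gamma\Omega_{k+1}$, Lemma 1 gives $\beta U_k\le C\sum_{j=k}^{k+h}\mathcal E_j'+C\Upsilon'$. Thus $U_{k+h+1}\le(1-c\mu\beta)U_k+C\Upsilon'$. ∎

## 6 An example

Let $m=2$, and let $Q$ keep the coordinate of larger magnitude. Consider first one sensor with no noise or drift, and let $\eta\le1$. If $x\ne0$ and $|x^{(1)}|\ge|x^{(2)}|$, only the first coordinate of the error changes. It becomes
$$
(1-t)q^{(1)}-t\,\frac{x^{(2)}}{x^{(1)}}\,q^{(2)},\qquad t=\frac{\eta\,(x^{(1)})^2}{1+\|x\|^2}\in[0,1].
$$
The other case is symmetric. So the maximum norm of the auxiliary error never increases, whatever the regressors are.

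Now connect two such sensors with $a_{12}=1/2$, and take $z=(4,3)^\top/5$. Far out on the line $H_z$ the second coordinate dominates, so (10) holds with $\ell=(5/4,0)^\top\ne z$. Steps 3 and 4 of Section 5.2 apply with
$$
g_-=u=(0,5/3)^\top,\qquad g_+=\ell,\qquad \phi_-=0,\qquad\phi_+=25/16,\qquad r=(1,-1)^\top .
$$
They give $\lambda_1=\lambda_2=25\nu/(16\pi)$.

Along this path the two errors take turns being larger in the direction $z$. The sensor with the smaller error applies its consensus correction to the first coordinate and increases it. The other sensor applies its correction to the second coordinate, where the regressors can undo it at second-order cost. Over a full cycle, both first coordinates increase. The resulting divergence occurs at one fixed excitation level for all sufficiently small $\zeta$.

## 7 Concluding remarks

For compressors satisfying Assumption 1, the mean map alone determines the order of the excitation that CC-DLMS needs at small compression weights. The excitation-independent guarantee of [4] extends exactly to preconditioned unbiased compressors. A bias in gain alone requires $\zeta=O(\beta)$, and for any other bias no reduction of $\zeta$ compensates for weak excitation.

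These are worst-case mean-square statements over adapted regressors. We have not classified the compressors that are stable for independent regressors, nor proved almost sure divergence. Compressors that are not scale-equivariant, such as logarithmic quantizers, also remain to be treated.
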